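# Intermittent Auditing with Reward Compensation for Reinforcement Learning with Observation Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In many control problems the agent sees the state only when it pays for a measurement. We study regret in this setting for episodic MDPs with $S$ states, $A$ actions, horizon $H$ and observation price $c\le1$. Over $K$ episodes, existing approaches give regret of order $K^{2/3}$ at best, or $\sqrt K$ with a factor exponential in $H$. We propose Intermittent Auditing with Reward Compensation (IARC), which buys the full trajectory in occasional episodes and uses the rewards of the other episodes to correct its model. The analysis has two main consequences. First, regret $\mathrm{poly}(S,A,H)\sqrt K$ is attainable, up to logarithms, at every price. Second, for polynomially small $c$ and polynomially large $K$, we determine the minimax regret up to logarithms in all five parameters. It passes through five regimes, from the fully observed rate $\sqrt{H^3SAK}$ to the price-independent rate $H^2S\sqrt{AK}$.

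## 1 Introduction

Reinforcement learning usually assumes that the state is visible for free. A physician who orders a test, or an operator who inspects a machine, must instead decide when a measurement is worth its price. Nam et al. [1] formalize the learning problem as an action-contingent noiselessly observable MDP (ACNO-MDP). The best policy may act blindly for long periods, so a learner that follows it does not see the transitions it needs to estimate.

Two approaches are available. The first observes everything during an exploration period and then plans [1]. It has polynomial sample complexity, but accuracy $\epsilon$ takes order $\epsilon^{-2}$ paid episodes, which gives regret $K^{2/3}$ at best. The second treats every blind action sequence as one action. It gives $\sqrt K$ regret with a factor exponential in $H$. The exponent $2/3$ is unavoidable for bandits with paid observations [2], and for multi-step revealing POMDPs [3], a class that includes ACNO-MDPs. To our knowledge, it was open whether ACNO-MDPs admit polynomial $\sqrt K$ regret, and their minimax regret was unknown.

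We address both questions with IARC. A model built from $n$ fully observed episodes has value error of order $n^{-1/2}$. Up to a remainder of order $1/n$, this error is a known linear function of the error in the transition probabilities. Rewards collected during ordinary play suffice to estimate the linear part. Paid observations are therefore needed only to control the remainder.

We make the following contributions.

- We prove regret $\tilde O(H^4S^{3/2}A^{3/4}\sqrt K)$ for every price $c\le1$.
- With $M=H^4SA$, we prove a lower bound, up to logarithms, of
$$\Psi=\sqrt{H^3SAK}+\min\Big\{(cMK^2)^{1/3},\ \ \sqrt{MK}+(c^2MK^2)^{1/3},\ \ \sqrt{SMK}\Big\}.\tag{1}$$
- We show that IARC attains $\tilde O(\Psi)$ when $K$ and $1/c$ exceed a fixed polynomial in $S,A,H$. In this range, a positive price eventually raises the minimax regret by a factor $\sqrt{HS}$, however small the price is.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 presents the method and the theorems, Section 5 evaluates the rate, and Section 6 concludes. Complete proofs are in the appendices.

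## 2 Related Work

With free observations, the minimax regret is $\tilde\Theta(\sqrt{H^3SAK})$ [4, 5]. Planning with sensing costs, by dynamic programming over blind action sequences, goes back at least to Hansen [6]. Nam et al. [1] give a PAC guarantee for the learning problem and are the closest earlier work.

Several other models restrict observations without charging for them. Lee et al. [7] reveal the latent trajectory after every episode. Chen et al. [8] study delayed and randomly missing states, and Lee and Jamieson [9] find the minimax regret under delays. In these models the learner does not choose how much state information to buy.

Our upper bound uses several known techniques. Correcting a pilot estimate by one linear step is classical in statistics. Jun et al. [10] use a short exploration stage with a second-order remainder to reduce bilinear bandits to almost low-dimensional linear bandits. Efroni et al. [11] regress aggregate rewards on state-action visits. Our designs follow Kiefer and Wolfowitz [12], and elimination with such designs appears in [13] for misspecified linear bandits and in [14] for MDPs. We add a bound on the effective dimension in terms of the price, and a regression split by visitation probability that keeps the remainder second order.

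Our lower bound uses the action tree of [5] and a blindly entered code, as in [9]. It also uses the loss of information under aggregated feedback that is familiar from combinatorial bandits [15].

## 3 Preliminaries

We take $S,A,H\ge2$ and make three assumptions.

**Assumption 1** (tabular model). Each episode starts in a known state $s_1$. At a *triple* $x=(h,s,a)$, an outcome $o=(r,s')\in\{0,1\}\times[S]$, consisting of the reward and the next state, is drawn from an unknown law $P_x$.

**Assumption 2** (paid observations). Before acting at step $h\ge2$, the agent may *look*: it pays a known price $c\in(0,1]$ and sees $s_h$. Otherwise it sees nothing.

**Assumption 3** (reward feedback). The rewards $r_1,\dots,r_H$ are reported when the episode ends.

Rewards in $[0,1]$ reduce to this case by randomized rounding. The *net return* is the total reward minus the prices paid, and lies in $[-H,H]$.

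A *context* $(t,s)$ is a time at which the state $s$ is known. A *segment* $u=(t,s,a_t,\dots,a_{e-1})$, with $t<e\le H+1$, plays these actions blindly and then looks at time $e$ if $e\le H$. Its length is $|u|=e-t$, its total reward is $R_u$, and its price is $c_e=c\mathbf 1\{e\le H\}$. No information arrives between looks, so the optimal values satisfy
$$V_{H+1}=0,\qquad Q(u)=\mathbb E_u[R_u-c_e+V_e(s_e)],\qquad V_t(s)=\max_{u\text{ from }(t,s)}Q(u)\in[0,H].$$

A *policy* $\pi$ assigns a segment to each context, and $J(\pi)$ is its expected net return. Fix a policy $\pi^*$ that is optimal from every context. Put
$$\mathrm{gap}(\pi)=J(\pi^*)-J(\pi),\qquad \mathrm{gap}(u)=V_t(s)-Q(u).$$
By telescoping, $\mathrm{gap}(\pi)$ is the expected sum of $\mathrm{gap}(u)$ over the segments of an episode.

The regret is $KJ(\pi^*)$ minus the learner's expected total net return. We write $\mathcal R^*$ for its minimax value.

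Let $d=HSA$ and $\iota=C_0\log(SAHK)$, with $C_0$ a large absolute constant. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $\iota$. The notation $O^*(\cdot)$ hides a factor $(SAH\iota)^{O(1)}$ that does not depend on $c$.

## 4 Method and Analysis

To *audit* $\pi$ is to take the actions of $\pi$ while looking at every step. An audit has regret at most $\mathrm{gap}(\pi)+cH$.

**The pilot model.** Given audits with visit counts $N(x)$, let $\hat P$ be the empirical model, arbitrary where $N(x)=0$. Hats denote quantities computed in $\hat P$. Under $\hat P$, let $q^\pi(u)$ be the probability that $\pi$ runs $u$, and let $\phi_u(x)$ be the probability that $u$ visits $x$. Put $\nu^\pi=\sum_uq^\pi(u)\phi_u$. A superscript $\mu$ denotes an average over $\pi\sim\mu$. Define
$$b(x)=\min\Big\{2,\frac{S\iota}{\max(N(x),1)}\Big\},\qquad b(\pi)=\sum_x\nu^\pi(x)b(x),\qquad \mathrm{err}(\pi)=2H^{3/2}\sqrt{b(\pi)}.$$

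**Features.** For a segment $u$, let $\alpha^u_e=\hat V_e-c_e$, and let $\alpha_h^u(s)=\hat{\mathbb E}[r+\alpha^u_{h+1}(s')\mid(h,s,a_h)]$ for $t\le h<e$. Its feature vector and observable residual are
$$\psi_u(x,(r,s'))=\phi_u(x)\big(r+\alpha^u_{h+1}(s')\big),\qquad Y_u=R_u+\alpha^u_e(s_e)-\alpha^u_t(s_t).$$
The feature vector is zero at steps outside $[t,e)$. The mean of $Y_u$ is close to $\langle\psi_u,\Delta\rangle$, where $\Delta=P-\hat P\in\mathbb R^{2Sd}$.

**Parameters.** Set $\delta^2=K^{-2/3}+\sqrt{c/K}$. IARC runs in mode $i$ if the $i$-th term attains the minimum in (1).

| Mode | Audit rate $\gamma$ | Factor $\Theta$ |
|---|---|---|
| 1 | $\min\{1,(d/(c^2K))^{1/3}\}$ | $1/\gamma$ |
| 2 | $\min\{1,(d/(cK))^{1/3}\}$ | $H+c/\gamma$ |
| 3 | $1/(K\delta^2)$ | $HS$ |

For a large absolute constant $C$, the elimination width is
$$\epsilon(n)=C\iota^{3/2}H\sqrt{\frac{d\Theta}n}+(SAH\iota)^C\Big(\delta^2+\frac1{\gamma n}+\mathbf 1\{\text{mode}\ne3\}\sqrt{\frac\delta{\gamma n}}\Big).$$

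**Algorithm 1: IARC** (halted after $K$ episodes)

1. *Pilot.* Choose $\pi$ maximizing $\hat J(\pi)+3\,\mathrm{err}(\pi)$. If $\mathrm{err}(\pi)>\delta$, audit $\pi$, update the model, and repeat.
2. Freeze $\hat P$ and $b$. Let $\Pi_0=\{\pi:\widehat{\mathrm{gap}}(\pi)\le3\delta\}$.
3. For $j=0,1,\dots$, compute $\tilde J=\mathrm{Estimate}(\Pi_j,2^j)$ and set
$$\Pi_{j+1}=\{\pi\in\Pi_j:\tilde J(\pi)\ge\max\nolimits_{\Pi_j}\tilde J-2\epsilon(2^j)\}.$$

**Algorithm 2: Estimate$(\Pi,n)$**

1. Set $\zeta=32\iota(2Sd)^2(\delta^2+1/(\gamma n))$. Play any member of $\Pi$ for $n$ episodes, so that the phase lasts at least $n$ episodes.
2. *Auditing.* Choose a distribution $\mu_0$ on $\Pi$ maximizing $\sum_x\log\nu^{\mu_0}(x)$, where the sum is over triples that $\Pi$ can reach in $\hat P$. Put $\nu=\nu^{\mu_0}$. Audit $\lceil\gamma n\rceil$ independent draws from $\mu_0$.
3. Call $x$ *rare* if $\nu(x)<\zeta$, and delete the rare coordinates from all vectors. For every other $x$, let $m_x=\lceil\gamma n\nu(x)/8\rceil$. Let $\bar\Delta_x$ be the empirical law of its first $m_x$ outcomes in step 2, minus $\hat P_x$. Let $\Sigma$ be diagonal with entries
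$$\Sigma(x,o)=\frac{\hat P_x(o)+b(x)}{m_x}+\frac{H\iota}{m_x^2}.$$
4. In mode 1, return $\tilde J(\pi)=\hat J(\pi)+\sum_uq^\pi(u)\langle\psi_u,\bar\Delta\rangle$.
5. *Compensation.* For each *scale* $\tau\in\{\frac12,\frac14,\dots\}$ with $\tau\ge\zeta$, put $q^\pi_\tau(u)=q^\pi(u)\mathbf 1\{\tau<q^\pi(u)\le2\tau\}$ and do the following.
   - Choose $\mu$ on $\Pi$ maximizing $\log\det\Lambda$, where $\Lambda=\Sigma^{-1}+\frac n{H^2}\sum_uq_\tau^\mu(u)\psi_u\psi_u^\top$. By Carathéodory's theorem, take its support to have size $n_\mu\le(2Sd)^2$.
   - Play each $\pi$ in the support for $\lceil8n\mu'(\pi)\rceil$ unaudited episodes, where $\mu'(\pi)=\mu(\pi)+1/n_\mu$. For each $u$, keep its first $\lceil n\mu(\pi)q_\tau^\pi(u)\rceil$ runs under $\pi$.
   - With $(u_i,Y_i)$ ranging over the kept runs, set
$$\tilde\Lambda=\Sigma^{-1}+H^{-2}\sum_i\psi_{u_i}\psi_{u_i}^\top,\qquad \Delta_\tau=\tilde\Lambda^{-1}\Big(\Sigma^{-1}\bar\Delta+H^{-2}\sum_i\psi_{u_i}Y_i\Big).$$
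6. Return $\tilde J(\pi)=\hat J(\pi)+\sum_\tau\sum_uq^\pi_\tau(u)\langle\psi_u,\Delta_\tau\rangle$.

If a required sample is missing, the procedure returns $\hat J$.

### 4.1 Analysis of IARC

**Theorem 1** (upper bound). *For every MDP, every $c\in(0,1]$ and every $K$, the regret of IARC is at most*
$$O(\iota^{5/2}\Psi)+O^*\big(\sqrt{cK}+K^{4/9}\big).$$

The proof is in Appendix B and has the following outline. The pilot costs $O^*(1/\delta+c/\delta^2)$. After it, the value of a nearly optimal policy is linear in $\Delta$ up to $O^*(\delta^2)$.

The features have dimension $2Sd$, which gives the bound for mode 3. For modes 1 and 2 we use the fact that a nearly optimal segment gains little more than $c$ from an additional look. Its continuation value $\alpha^u_h$ is therefore close to $\hat V_h$ in mean square. Hence its feature vector lies near a subspace of dimension $d$, and a few audits control the component outside that subspace.

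### 4.2 No Learner Improves on the Rate $\Psi$

**Theorem 2** (lower bound). *Let $S\ge12$, $H\ge4\log_2S$, $K\ge H^2SA$ and $c\in(0,1]$. Then $\mathcal R^*=\Omega(\Psi/\log^{3/2}S)$. This holds even if the reward function is known and rewards are shown immediately.*

The proof is in Appendix C.

### 4.3 Extension: An Explicit Bound at Every Price

Theorem 1 leaves the coefficient of $\sqrt{cK}$ as an unspecified polynomial. Following the pilot with a regression on whole policies gives an explicit bound.

**Theorem 3.** *For every $c\in(0,1]$ and every $K$, $\mathcal R^*=\tilde O(H^4S^{3/2}A^{3/4}\sqrt K)$.*

The proof is in Appendix B.2.

## 5 Evaluation of the Rate

**Corollary 4.** *There is an absolute constant $C_1$ such that, under the conditions of Theorem 2, $\mathcal R^*=\tilde\Theta(\Psi)$ whenever $\min\{K,1/c\}\ge(SAH)^{C_1}$.*

*Proof.* For large $C_1$, the second term in Theorem 1 is $\tilde O(\sqrt K)$, and $\Psi\ge\sqrt K$. ∎

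Comparing the terms of (1) gives five regimes. For small enough $c$, each of them meets the range of Corollary 4.

| Number of episodes | Order of $\Psi$ |
|---|---|
| $K\le HSA/c^2$ | $\sqrt{H^3SAK}$ |
| $HSA/c^2\le K\le H^4SA/c^2$ | $(cH^4SA)^{1/3}K^{2/3}$ |
| $H^4SA/c^2\le K\le H^4SA/c^4$ | $H^2\sqrt{SAK}$ |
| $H^4SA/c^4\le K\le H^4S^4A/c^4$ | $(c^2H^4SA)^{1/3}K^{2/3}$ |
| $K\ge H^4S^4A/c^4$ | $H^2S\sqrt{AK}$ |

In the first regime the learner can afford to look at every step, and in the second it audits a fraction of the episodes. In the third, rewards replace audits for the $d$-dimensional part of the features. In the fourth, auditing the remaining part dominates the regret. In the fifth, rewards are the cheaper way to learn that part too.

## 6 Conclusion and Future Work

We have shown that tabular reinforcement learning with observation costs admits polynomial $\sqrt K$ regret, and we have determined its minimax regret for small prices and large $K$.

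For a constant price and large $K$, Theorems 2 and 3 agree in $K$ but differ by a factor $H^2S^{1/2}A^{1/4}$. We have not closed this gap. Our algorithms also optimize over exponentially many policies, so the results concern regret and not running time.

## Appendix A. General Lemmas

Write $D(p,q)=\|\sqrt p-\sqrt q\|_2$ for the Hellinger distance.

**Lemma 5.** *For bounded $G$ and $D=D(p,q)$,*
$$\Big|\sqrt{\mathbb E_pG^2}-\sqrt{\mathbb E_qG^2}\Big|\le D\|G\|_\infty,$$
$$|\mathbb E_pG-\mathbb E_qG|\le D\Big(\sqrt{\mathbb E_pG^2}+\sqrt{\mathbb E_qG^2}\Big)\le2D\sqrt{\mathbb E_pG^2}+D^2\|G\|_\infty.$$

*Proof.* The first bound is the triangle inequality for $G\sqrt p$ and $G\sqrt q$. For the second, write $p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$, apply Cauchy–Schwarz, and then use the first. ∎

**Lemma 6.** *Suppose that*
$$D(P_x,\hat P_x)^2\le b(x)\quad\text{for all }x.\tag2$$
*Run a policy or a segment from any context. Let $Z=\sum_hb(x_h)$, and let $D$ be the distance between the trajectory laws under $P$ and $\hat P$. Then*
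$$D^2\le H\min\{\mathbb EZ,\hat{\mathbb E}Z\},\qquad \hat{\mathbb E}Z\le6H^2\,\mathbb EZ,$$
*and the expected net returns differ by at most $2H^{3/2}(\hat{\mathbb E}Z)^{1/2}$.*

*Proof.* Consider the hybrid laws that use $P$ up to step $h$ and $\hat P$ afterwards. Consecutive hybrids are at squared distance at most $\mathbb E\,b(x_h)$. The triangle and Cauchy–Schwarz inequalities give $D^2\le H\,\mathbb EZ$. Exchanging the models gives $D^2\le H\,\hat{\mathbb E}Z$. The other claims follow from Lemma 5, applied to $\sqrt Z\le\sqrt{2H}$ and to the net return. ∎

## Appendix B. Proofs for IARC

**Lemma 7** (pilot). *For any $\delta>0$, the pilot has expected regret*
$$O\big(H+H^6S^2A\iota^2(1/\delta+cH/\delta^2)\big).$$
*With probability at least $1-1/K$, (2) holds throughout. On this event, when the pilot stops, every policy satisfies*
$$\mathrm{err}(\pi)\le\min\{\delta+\widehat{\mathrm{gap}}(\pi)/3,\ \ 2\delta+\mathrm{gap}(\pi)/2\}.\tag3$$
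*Moreover $\pi^*\in\Pi_0$, and every $\pi\in\Pi_0$ has $\mathrm{err}(\pi)\le2\delta$ and $\mathrm{gap}(\pi)\le7\delta$.*

*Proof.* For $N$ samples, the method of types gives $\Pr(\mathrm{KL}(\hat P_x\|P_x)\ge t)\le(N+1)^{2S}e^{-Nt}$. Since $D^2\le\mathrm{KL}$, a union bound over $x$ and $N\le K$ proves the claim about (2). Its failure adds $O(H)$ to the regret.

Under (2), Lemma 6 gives $|J-\hat J|\le\mathrm{err}$. The chosen policy therefore has $\mathrm{gap}(\pi)\le4\,\mathrm{err}(\pi)$. If it is played, then $\mathrm{err}(\pi)>\delta$, and its audit has regret at most
$$\mathrm{err}(\pi)^2\Big(\frac4\delta+\frac{cH}{\delta^2}\Big)\le24H^5\Big(\frac4\delta+\frac{cH}{\delta^2}\Big)\,\mathbb E\sum_hb(x_h).$$
On every sample path, the sum of $b(x_h)$ over all pilot steps is at most $dS\iota(2+\log K)$. This proves the regret bound.

Let $\pi'$ be the maximizer at which the pilot stops. Then
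$$\hat J(\pi)+3\,\mathrm{err}(\pi)\le\hat J(\pi')+3\delta\le\min\{\max\hat J+3\delta,\ J(\pi^*)+4\delta\}.$$
Together with $\hat J\ge J-\mathrm{err}$, this gives (3). In particular, $\mathrm{err}(\pi^*)\le2\delta$, and a maximizer of $\hat J$ has $\mathrm{err}\le\delta$. Hence $\widehat{\mathrm{gap}}(\pi^*)\le3\delta$. For $\pi\in\Pi_0$, (3) gives $\mathrm{err}(\pi)\le2\delta$, so $\mathrm{gap}(\pi)\le3\delta+2\delta+2\delta$. ∎

From now on we condition on a pilot that has stopped with (2). For $\pi\in\Pi_0$ we then have $b(\pi)\le\delta^2$ and trajectory distance at most $\delta$. Put $T(u)=\mathbb E_uY_u$ and $b(u)=\sum_x\phi_u(x)b(x)$, so that $\sum_uq^\pi(u)b(u)=b(\pi)$.

**Lemma 8** (linearization). *Every segment satisfies $T(u)=\langle\psi_u,\Delta\rangle+O^*(b(u))$. Every $\pi\in\Pi_0$ satisfies*
$$J(\pi)-\hat J(\pi)=\sum_uq^\pi(u)T(u)+O^*\big(\delta^2+\delta\sqrt{\mathrm{gap}(\pi)}\big).$$

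*Proof.* Let $f(x)=\sum_{r,s'}\Delta_x(r,s')(r+\alpha^u_{h+1}(s'))$ and $G=\sum_{h=t}^{e-1}f(x_h)$. Since
$$Y_u=\sum_{h=t}^{e-1}\big(r_h+\alpha^u_{h+1}(s_{h+1})-\alpha^u_h(s_h)\big),$$
we have $T(u)=\mathbb E_uG$. By definition, $\langle\psi_u,\Delta\rangle=\hat{\mathbb E}_uG$. By (2) and Lemma 5, $f(x)^2=O^*(b(x))$, so $\hat{\mathbb E}_uG^2=O^*(b(u))$. Lemmas 5 and 6 give the first claim.

For the second, let $\Gamma$ be the sum of $\mathrm{gap}(u)$ over the segments of an episode. Then $J(\pi)-V_1(s_1)=-\mathbb E\Gamma$. Telescoping the true values $V$ along a trajectory of $\hat P$ gives
$$\hat J(\pi)-V_1(s_1)=-\hat{\mathbb E}\Gamma-\sum_uq^\pi(u)(\mathbb E_u-\hat{\mathbb E}_u)[R_u+V_e(s_e)].$$
Also $T(u)=(\mathbb E_u-\hat{\mathbb E}_u)[R_u+\hat V_e(s_e)]$. With $W=V-\hat V$, it follows that
$$J(\pi)-\hat J(\pi)-\sum_uq^\pi(u)T(u)=(\hat{\mathbb E}-\mathbb E)\Gamma+\sum_uq^\pi(u)(\mathbb E_u-\hat{\mathbb E}_u)W_e(s_e).$$

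Since $0\le\Gamma\le H(H+1)$, Lemma 5 bounds the first term by $O^*(\delta\sqrt{\mathrm{gap}(\pi)}+\delta^2)$. By Lemmas 5 and 6 and Cauchy–Schwarz, the second term is
$$O^*\Big(\delta^2+\delta\Big(\sum_{t,s}q^\pi(t,s)W_t(s)^2\Big)^{1/2}\Big),$$
where $q^\pi(t,s)$ is the probability under $\hat P$ that $(t,s)$ occurs as a context.

It remains to show that the inner sum is $O^*(\delta^2)$. Let $\hat\pi$ be optimal in $\hat P$ from every context. Then $|W_t(s)|$ is at most the larger of the value errors of $\pi^*$ and $\hat\pi$ from $(t,s)$. Let $\pi\circ_t\pi'$ use $\pi$ at contexts before time $t$ and $\pi'$ at the others. Lemma 6 gives
$$\sum_sq^\pi(t,s)W_t(s)^2\le\mathrm{err}(\pi\circ_t\pi^*)^2+\mathrm{err}(\pi\circ_t\hat\pi)^2.$$
Switching to an optimal policy cannot lower the value. Thus $\mathrm{gap}(\pi\circ_t\pi^*)\le7\delta$ and $\widehat{\mathrm{gap}}(\pi\circ_t\hat\pi)\le3\delta$. By (3), both errors are $O(\delta)$. ∎

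Put $g_h^u=\hat V_h-\alpha_h^u$, and split $\psi_u=\psi_u^V-\psi_u^g$, where
$$\psi^V_u(x,(r,s'))=\phi_u(x)(r+\hat V_{h+1}(s')),\qquad\psi^g_u(x,(r,s'))=\phi_u(x)g^u_{h+1}(s').$$
All the vectors $\psi_u^V$ lie in one subspace of dimension at most $d$. Let $\mathrm{var}(x)$ be the variance of $r+\hat V_{h+1}(s')$ under $\hat P_x$.

**Lemma 9** (variances). *For every segment $u$ and $t<h\le e$, and every policy $\pi$,*
$$\hat{\mathbb E}_u\,g_h^u(s_h)^2\le2H\big(c+\widehat{\mathrm{gap}}(u)\big),\qquad\sum_x\nu^\pi(x)\,\mathrm{var}(x)\le12H^2.$$

*Proof.* At $h=e$ we have $g_e^u=c_e$, so the first bound holds. For $h<e$, the rest of $u$ is an available segment from every state, so $0\le g_h^u\le2H$. Cutting $u$ with a look at time $h$ gives a segment of value $\alpha_t^u(s)+\hat{\mathbb E}_ug_h^u-c$. This is at most $\hat V_t(s)$. Hence $\hat{\mathbb E}_ug_h^u\le c+\widehat{\mathrm{gap}}(u)$, and the first bound follows.

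For the second, let $z_h=1+\hat V_h(s_h)-\hat{\mathbb E}[r+\hat V_{h+1}(s')\mid x_h]$. One-step segments are available and $c\le1$, so $z_h\ge0$. By telescoping, $\sum_{i\ge h}z_i$ has conditional mean at most $2H$ given the trajectory up to $x_h$. Therefore
$$\hat{\mathbb E}\Big(\sum_hz_h\Big)^2\le2\sum_h\hat{\mathbb E}\Big[z_h\sum_{i\ge h}z_i\Big]\le8H^2.$$
The martingale differences with variances $\mathrm{var}(x_h)$ sum to $\sum_hz_h+(\sum_hr_h-\hat V_1(s_1)-H)$. The bracket lies in $[-2H,0]$, so the second moment of the sum is at most $12H^2$. ∎

**Lemma 10** (one phase). *Let $\Pi\subseteq\Pi_0$ and $n\le K$. Algorithm 2 uses $O(n\iota)$ episodes. With probability at least $1-K^{-2}$,*
$$|\tilde J(\pi)-J(\pi)|\le\epsilon(n)+\mathrm{gap}(\pi)/2\quad\text{for all }\pi\in\Pi.$$

*Proof.* **Step 1: samples.** There are at most $\iota$ scales. If one exists, then $n\ge n_\mu$, so each scale uses at most $17n$ episodes.

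Since $\zeta\ge4\delta^2$, Lemma 5 shows that an event of probability $p\ge\zeta$ under $\hat P$ has probability at least $p/4$ under $P$. This applies to every policy in $\Pi_0$ and to their mixtures. A non-rare triple thus receives at least $\gamma n\nu(x)/4$ audited visits in expectation.

Likewise, if $\pi$ is in the support at scale $\tau$ and $q^\pi_\tau(u)>0$, then $u$ is run at least $2n\mu'(\pi)q_\tau^\pi(u)$ times in expectation. Because $nq^\pi_\tau(u)/n_\mu\ge32\iota$, the number of runs required is at most $n\mu'(\pi)q_\tau^\pi(u)$. By Chernoff's bound, each requirement fails with probability at most $e^{-\iota}$.

The designs and the numbers of kept samples are fixed before the phase starts. We may draw in advance an i.i.d. list of outcomes for each audited triple, and an i.i.d. list of runs for each $(\tau,\pi,u)$. The kept samples are then initial parts of these lists of fixed lengths, so they are independent.

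**Step 2: misspecification.** First-order optimality of $\mu_0$ gives
$$\sum_x\nu^\pi(x)/\nu(x)\le d\quad\text{for all }\pi\in\Pi,\tag4$$
with $0/0=0$. The rare triples therefore have total $\nu^\pi$-weight at most $d\zeta$. With their coordinates deleted, put $\beta(u)=T(u)-\langle\psi_u,\Delta\rangle$. Lemma 8 gives
$$\sum_uq^\pi(u)|\beta(u)|=O^*(\zeta).\tag5$$

A policy uses at most $HS$ segments, and their lengths in any episode sum to $H$. Hence the segments in no scale have total weight at most $2HS\zeta$, and
$$\sum_uq^\pi_\tau(u)|u|\le\min\{H,\,2H^2S\tau\}.\tag6$$

**Step 3: audit noise.** Let $\xi=\bar\Delta-\Delta$. By (2), $P_x(o)\le2\hat P_x(o)+2b(x)$. For fixed $z$, the variable $\langle z,\xi\rangle$ is thus a sum of independent centered terms with total variance at most $2\|z\|_\Sigma^2$. Each term is at most $2\|z\|_\Sigma/\sqrt{H\iota}$ in absolute value. For $L\le H\iota$, Bernstein's inequality gives
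$$|\langle z,\xi\rangle|\le4\sqrt L\,\|z\|_\Sigma\quad\text{with probability at least }1-2e^{-L}.\tag7$$
For vectors indexed by a segment $u$, we take $L=|u|\iota$. There are at most $HSA^j$ segments of length $j$. For large $C_0$, all failure probabilities in this proof therefore sum to at most $K^{-2}$.

We have $b(x)\le\delta^2/\nu(x)$ and $1/m_x\le8\zeta/\nu(x)$, so
$$\Sigma(x,o)=\hat P_x(o)/m_x+O^*(\zeta^2/\nu(x)^2).\tag8$$
If $q_\tau^\pi(u)>0$, then $\widehat{\mathrm{gap}}(u)\le3\delta/\tau$. By (4), also $\phi_u(x)\le d\nu(x)/\tau$. Lemma 9 gives
$$\phi_u(x)\,\hat{\mathbb E}[g^u_{h+1}(s')^2\mid x]\le2H(c+3\delta/\tau).$$
Consequently,
$$\|\psi_u^g\|^2_\Sigma\le\Big[\frac{16H(c+3\delta/\tau)}{\gamma n}+O^*\Big(\frac{\zeta^2}\tau\Big)\Big]\sum_x\frac{\phi_u(x)}{\nu(x)}.$$
Summing with (4), for every $\pi\in\Pi$,
$$\sum_uq^\pi_\tau(u)\|\psi^g_u\|_\Sigma^2\le G_\tau,\qquad G_\tau=\frac{16cHd}{\gamma n}+\frac1\tau\,O^*\Big(\frac\delta{\gamma n}+\zeta^2\Big).\tag9$$

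**Step 4: mode 1.** At each triple, apply (7) with $L=\iota$ to $r+\hat V_{h+1}(s')$ minus its mean under $\hat P_x$. Centering has no effect on the inner product, because $\xi_x$ sums to zero. By (8), (4), Lemma 9 and Cauchy–Schwarz,
$$\Big|\sum_uq^\pi(u)\langle\psi^V_u,\xi\rangle\Big|\le4\sqrt\iota\sum_x\nu^\pi(x)\sqrt{\frac{\mathrm{var}(x)}{m_x}}+O^*(\zeta)=O\Big(H\sqrt{\frac{d\iota}{\gamma n}}\Big)+O^*(\zeta).$$
At each scale, (7), Cauchy–Schwarz, (6) and (9) give
$$\sum_uq^\pi_\tau(u)|\langle\psi_u^g,\xi\rangle|=O\Big(H\sqrt{\frac{cd\iota}{\gamma n}}\Big)+O^*\Big(\sqrt{\frac\delta{\gamma n}}+\zeta\Big).$$
Here the first bound in (6) is used with the first term of $G_\tau$, and the second bound with the second term.

**Step 5: modes 2 and 3.** Fix a scale, and put $E=\sum_uq_\tau^\mu(u)\|\psi_u\|^2_{\Lambda^{-1}}$. First-order optimality of $\mu$ gives
$$\sum_uq^\pi_\tau(u)\|\psi_u\|_{\Lambda^{-1}}^2\le E\quad\text{for all }\pi\in\Pi.$$

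Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $F=\frac n{H^2}\sum_uq^\mu_\tau(u)\Sigma^{1/2}\psi_u\psi_u^\top\Sigma^{1/2}$. Then $E=\frac{H^2}n\sum_i\frac{\lambda_i}{1+\lambda_i}$. The sum $\sum_{i>d}\lambda_i$ is at most the trace of $F$ on any subspace of codimension at most $d$. Taking the orthogonal complement of the vectors $\Sigma^{1/2}\psi_u^V$ and using (9) bounds that sum by $nG_\tau/H^2$. Therefore
$$E\le\min\{2H^2Sd/n,\ \ H^2d/n+G_\tau\}.\tag{10}$$

With $\eta_i=Y_i-T(u_i)$, the estimation error is
$$\Delta_\tau-\Delta=\tilde\Lambda^{-1}\Big(\Sigma^{-1}\xi+H^{-2}\sum_i\psi_{u_i}\big(\eta_i+\beta(u_i)\big)\Big).$$
For a segment $u$, put $y=\tilde\Lambda^{-1}\psi_u$. Since $\tilde\Lambda\succeq\Lambda$,
$$\|\Sigma^{-1}y\|_\Sigma^2+H^{-2}\sum_i\langle y,\psi_{u_i}\rangle^2=\|\psi_u\|^2_{\tilde\Lambda^{-1}}\le\|\psi_u\|^2_{\Lambda^{-1}}.$$

We bound the term in $\xi$ by (7). Each $\eta_i$ is centered and lies in an interval of length $H$, so Hoeffding's inequality bounds the term in $\eta$. For the term in $\beta$ we use Cauchy–Schwarz and, by (5),
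$$\sum_i\beta(u_i)^2\le\sum_\pi\frac{n\mu'(\pi)}\tau\Big(\sum_uq^\pi(u)|\beta(u)|\Big)^2=O^*(n\zeta^2/\tau).$$
Together these give, for all $u$,
$$|\langle\psi_u,\Delta_\tau-\Delta\rangle|\le\|\psi_u\|_{\Lambda^{-1}}\Big(5\sqrt{|u|\iota}+O^*\big(\zeta\sqrt{n/\tau}\big)\Big).$$

Now sum against $q_\tau^\pi$ and apply Cauchy–Schwarz and (6). By the first bound in (10), the last term contributes $O^*(\zeta)$. Thus
$$\sum_uq^\pi_\tau(u)|\langle\psi_u,\Delta_\tau-\Delta\rangle|\le5\sqrt{\iota E\min\{H,2H^2S\tau\}}+O^*(\zeta).$$
In mode 3, the first bound in (10) makes this $O(H\sqrt{d\Theta\iota/n})+O^*(\zeta)$. In mode 2, the second bound gives the same expression plus $O^*(\sqrt{\delta/(\gamma n)})$.

**Step 6: conclusion.** Sum over scales. Add the $O^*(\zeta)$ errors from (5) and from the segments in no scale, and add the remainder of Lemma 8. By the arithmetic-geometric mean inequality, that remainder is at most $\mathrm{gap}(\pi)/2+O^*(\delta^2)$. None of the hidden constants depends on $C$, so the claim holds for large $C$. ∎

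### B.1 Proof of Theorem 1

The failure events add $O(H)$ to the regret, so assume that none occurs.

Suppose that $\pi^*\in\Pi_j$, and write $\epsilon=\epsilon(2^j)$. Lemma 10 gives
$$\tilde J(\pi^*)\ge J(\pi^*)-\epsilon,\qquad\tilde J(\pi)\le J(\pi^*)-\mathrm{gap}(\pi)/2+\epsilon\quad(\pi\in\Pi_j).$$
Hence $\pi^*\in\Pi_{j+1}$, and every member of $\Pi_{j+1}$ has gap at most $8\epsilon$.

Phase $j$ starts only if $2^j\le K$. It has $O(2^j\iota)$ episodes, of which $\lceil\gamma2^j\rceil$ are audits. Summing over phases and adding Lemma 7 bounds the regret by
$$O\big(\iota^{5/2}H\sqrt{d\Theta K}+c\gamma HK\big)+O^*\Big(\frac1\delta+\frac c{\delta^2}+K\delta^2+\frac1\gamma+\mathbf 1\{\text{mode}\neq3\}\sqrt{\frac{K\delta}\gamma}\Big).$$
In every mode, the first four terms inside $O^*$ are $O(K^{1/3}+\sqrt{cK})$.

Recall that $M=H^3d$. Substituting $\gamma$ and $\Theta$ shows that $H\sqrt{d\Theta K}+c\gamma HK$ is at most a constant times

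- $\sqrt{H^3SAK}+(cMK^2)^{1/3}$ in mode 1;
- $\sqrt{MK}+(c^2MK^2)^{1/3}$ in mode 2;
- $\sqrt{SMK}+H\sqrt{cK}$ in mode 3.

For the last term in modes 1 and 2, put $y=(cK)^{2/3}$ and $z=K^{4/9}$. Then
$$1/\gamma\le\sqrt{y+z},\qquad K\delta\le z^{3/2}+z^{9/8}y^{3/8}\le2z\sqrt{y+z}.$$
That term is therefore $O^*(\sqrt{z(y+z)})\le y+O^*(z)$. In both modes $y\le\Psi$. ∎

### B.2 Proof of Theorem 3

We use the following result [13, Proposition 5.1]. Consider a bandit with $k$ arms, known features in $\mathbb R^p$ and payoffs in $[-1,1]$. If the means are within $\eta$ of a linear function of the features, then phased elimination has regret $\tilde O(\sqrt{pK\log k}+\eta K\sqrt p)$.

Set $\delta^4=H^7S\sqrt A/K$. If $\delta>H$, the trivial bound $2HK$ suffices. Otherwise run the pilot with this $\delta$. By Lemma 7, its regret is $\tilde O(H^7S^2A/\delta^2)$.

Fix $\pi\in\Pi_0$. Let $U_h(o)\in[-H,H]$ be the expected net return under $\hat P$, given the trajectory up to $x_h$ and outcome $o$ at step $h$. Put $G=\sum_h\langle\Delta_{x_h},U_h\rangle$. Telescoping gives $J(\pi)-\hat J(\pi)=\mathbb EG$, and $\hat{\mathbb E}G$ is a known linear function of $\Delta$.

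Each summand of $G$ is at most $2H\min\{1,\sqrt{b(x_h)}\}$ in absolute value. By Lemmas 5 and 6,
$$|\mathbb EG-\hat{\mathbb E}G|\le(4H^2+2H^3)\,b(\pi)\le\mathrm{err}(\pi)^2\le4\delta^2.$$

After dividing net returns by $H$, the set $\Pi_0$ is thus a bandit of the stated kind that contains $\pi^*$. It has $p=2Sd+1$, with one coordinate for $\hat J$, and $\eta=4\delta^2/H$. Also $\log k=O(H^2S\log A)$. The total regret is
$$\tilde O\Big(\frac{H^7S^2A}{\delta^2}+\sqrt{H^5S^3AK}+K\delta^2\sqrt{HS^2A}\Big)=\tilde O(H^4S^{3/2}A^{3/4}\sqrt K).\qquad∎$$

## Appendix C. Proof of Theorem 2

**Construction.** Let $p$ be the largest power of two not exceeding $S/6$. We use two families, with $(m,\rho)=(1,1)$ or $(m,\rho)=(p,c)$. Set
$$k=\log_2m,\qquad\ell=\log_2p+1+k,\qquad B=\Big\lfloor\frac H{2\ell}\Big\rfloor,\qquad w=\frac1{4H},\qquad v=\rho w.$$
Then $H/(8\log_2S)\le B\le H/2$. A parameter $\varepsilon\le1/2$ is chosen below. When an action is read as a bit, we use the parity of its index.

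There is a state *safe*, in which the episode starts, and an absorbing state *dead*. The episode begins with $B$ blocks of $\ell$ steps. From *safe*, a block proceeds as follows.

1. The first $\log_2p$ action bits lead down a binary tree to one of $p$ leaves.
2. At the leaf the agent takes an action; call this the *jump step*. The state becomes *dead* with probability $w$, a string $(y_0,\dots,y_k)\in\{0,1\}^{k+1}$ with probability $v$, and otherwise *safe* until the block ends.
3. In the next $k$ *password steps*, the action bit $z_i$ maps $(y_0,y_i,\dots,y_k)$ to $(y_0\oplus z_iy_i,y_{i+1},\dots,y_k)$.

The one-bit strings $(0)$ and $(1)$ are identified with *safe* and *dead*. After the last block the state is frozen, and *safe* earns reward 1 at each remaining step. There are at least $H/2$ such steps, and all other rewards are zero. The construction uses at most $2p+4m\le S$ states.

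The actions in a block *spell* one of $pAm$ values (leaf, action, password), whether or not the agent is alive. Block $b$ has a parameter $\theta_b$. If $\theta_b=\bot$, the string is always uniform. If $\theta_b=(s^*,a^*,z^*)$, we call the block *planted*. The string is then uniform except at $(s^*,a^*)$, where its law is
$$2^{-k-1}\Big(1+\varepsilon(-1)^{y_0+\sum_{i\ge1}z_i^*y_i}\Big).$$
Blind play survives a block with probability $1-w-v/2$, plus $v\varepsilon/2$ if it spells $\theta_b$.

Draw the $\theta_b$ independently, each equal to $\bot$ with probability $1/2$ and otherwise uniform. It suffices to bound the Bayes regret of a deterministic learner. We reveal the state at time $B\ell+1$ for free, which determines all later states and rewards. Let $N$ be the expected total number of looks under this prior.

**Regret.** The blind policy that spells every planted parameter survives block $b$ with probability
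$$p_b=1-w-v/2+(v\varepsilon/2)\mathbf 1\{\theta_b\ne\bot\}.$$

Condition on the full history at the start of block $b$, with the learner alive. Whether it looks during the password steps is then determined. If it does not, its actions in the block are determined too. If it does, its survival probability is at most $1-w\le p_b+v/2$. In both cases, $p_b$ exceeds its conditional survival probability by at least
$$\frac{v\varepsilon}2\,\mathbf 1\{\theta_b\ne\bot\}\Pr(\theta_b\text{ not spelled}\mid\text{history})-v\,\mathbf 1\{\text{look in a password step}\}.$$

The difference of the overall survival probabilities telescopes over blocks, with weights $\prod_{b'>b}p_{b'}\in[3/4,1]$. Password steps exist only in the second family, where $Hv=c/4$. Hence the regret of one episode is at least
$$\frac{3Hv\varepsilon}{16}\sum_{b\text{ planted}}\Pr(\text{alive at block }b,\ \theta_b\text{ not spelled})+\frac c2\,\mathbb E[\text{looks}].\tag{11}$$
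Under any learner, the probability of being alive at the start of a block is at least $1-B(v+w)\ge3/4$.

**Information.** Fix the other blocks, and compare the learner's transcript under $\theta_b=\bot$ with its transcript under a planted $\theta_b$. Apply the chain rule for KL divergence to successive observations. In each episode, only the segment containing the jump step of block $b$ contributes. There are two cases.

*The segment ends with a look during the password steps of block $b$.* Its contribution is zero unless the leaf and action are $(s^*,a^*)$. In that case, data processing and $\mathrm{KL}\le\chi^2$ bound it by $v\varepsilon^2/(1-\varepsilon)\le2v\varepsilon^2$.

*The segment ends later.* Its final state depends on $\theta_b$ only through whether the agent is dead at the last block boundary that the segment reaches. Let $j\ge1$ be the number of jump steps in the segment before this boundary. If the starting state and the planned actions make death certain, the contribution is zero. Otherwise the two death probabilities $f_0,f$ lie in $[jw/2,1/4]$. They are equal unless $\theta_b$ is spelled, and then they differ by at most $v\varepsilon/2$. The contribution is then at most
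$$\frac{(f-f_0)^2}{f(1-f)}\le\frac{v^2\varepsilon^2}{jw}=\frac{\rho v\varepsilon^2}j.$$

Give block $b$ weight $2$ in the first case and $\rho/(jm)$ in the second. Let $I_b$ be its total weight over all episodes, which is a function of the look times alone. Let $\mathrm{KL}_b$ be the divergence of the unplanted transcript law from the planted one, averaged over planted $\theta_b$ and over the other blocks. Then
$$\mathrm{KL}_b\le\frac{v\varepsilon^2}{pA}\,\mathbb E[I_b\mid\theta_b=\bot]\le\frac{2v\varepsilon^2}{pA}\,\mathbb E I_b.$$
Each segment carries total weight at most $\rho/m$ from the second case. It carries at most $2$ more if it ends with a paid look. Also, no block has weight above $2$ in an episode. Therefore
$$\sum_b\mathbb EI_b\le\min\{3N+\rho K/m,\ \ 2BK\}.\tag{12}$$

**The trade-off.** Take any $I\ge\rho K/m$ with $\rho I\ge H^2SA$, and set $\varepsilon^2=BpA/(64vI)\le1/4$.

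Suppose that $N\le I$ or $I=BK$. By (12), the average of $\mathrm{KL}_b$ over blocks is at most $1/8$. Under $\theta_b=\bot$, a uniformly chosen value is spelled in a fraction $1/(pAm)\le1/4$ of the episodes on average. By Pinsker's and Jensen's inequalities, planted values are spelled in at most half of the episodes, on average over blocks and the prior. By (11), the Bayes regret is at least
$$\frac{3Hv\varepsilon}{16}\cdot\frac{BK}8=\Omega\Big(\frac{K\sqrt{\rho M/I}}{\log^{3/2}S}\Big).\tag{13}$$
If instead $N>I$, then (11) gives regret at least $cI/2$. So the bound on the right of (13) holds for every learner, provided that $I=BK$ or $cI\ge K\sqrt{\rho M/I}$.

**Three choices.** Write
$$a_1=(cMK^2)^{1/3},\quad a_2=\sqrt{MK},\quad a_3=(c^2MK^2)^{1/3},\quad a_4=\sqrt{SMK}.$$
Up to the factor $\log^{3/2}S$, we obtain the following bounds.

- The first family with $I=BK$ gives $\Omega(\sqrt{H^3SAK})$.
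- The first family with $I=\max\{K,a_1/c\}$ gives $\Omega(\min\{a_1,a_2\})$.
- If $a_3\ge a_2$, the second family with $I=\max\{cK/p,a_3/c\}$ gives $\Omega(\min\{a_3,a_4\})$. This choice is admissible because $cI\ge a_2\ge H^2SA$.

The minimum in (1) is at most $2\min\{a_1,a_2\}$ if $a_3\le a_2$, and at most $2\min\{a_3,a_4\}$ otherwise. The largest applicable bound is therefore $\Omega(\Psi/\log^{3/2}S)$. ∎
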